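# Recovering Return Distributions from Samples of the Successor Measure: An Exponential Separation and a Horizon Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The successor measure (SM) of a policy determines its distributional successor measure, and hence the return distribution of every deterministic reward. This paper asks how many samples are needed to extract that distribution, in the worst case over state spaces of unrestricted size. We consider an exact γ-model with horizon $h$, a task with horizon $H\ge h\ge2$, and Wasserstein accuracy $\varepsilon\in[1/H,1/4)$ for the normalized return.

For the SM itself ($h=H$), every adaptive algorithm needs $e^{\Omega(1/\varepsilon)}$ queries, whereas $O(\varepsilon^{-4})$ state samples from the distributional SM suffice. In general, $(H/h)\,\mathrm{poly}(1/\varepsilon)$ queries suffice if and only if $h=O(\varepsilon^2H\log(1/\varepsilon))$. Above this threshold the cost is $\exp(\Theta(h/(\varepsilon^2H)))$, for adaptive algorithms when $h\le\varepsilon H$, and for non-branching algorithms at every such $h$ when $H\ge\varepsilon^{-2}$. We also prove exponential lower bounds for ranking two policies by CVaR.

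## 1. Introduction

A generative model of the successor measure, called a γ-model or geometric horizon model (Janner et al., 2020; Thakoor et al., 2022), jumps a geometrically distributed number of steps in one call. Averaging a new reward function over its samples gives the expected return with no further learning. Wiltzer et al. (2024) extended this zero-shot ability to return distributions. They introduced the distributional successor measure, a distribution over occupancy measures, and δ-models to approximate it.

Their work raises a question about the need for this larger object. They argue that methods built on the SM can only compare mean returns, yet they also prove that the SM determines the distributional SM. A γ-model therefore contains all the information, and an algorithm has many ways to look for it. It can chain calls, restart from any state it has seen, and concentrate its effort on informative states. Does a δ-model do anything that a well-used γ-model cannot do at similar cost?

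This paper shows that it does, by an exponential margin, and identifies the quantity that governs the gap:

$$\Lambda=\frac{h}{\varepsilon^2H}.$$

Here $h$ is the horizon of the model, $H$ is that of the task, and $\varepsilon$ is the accuracy for the normalized return. For $2\le h\le H$, we recover the return distribution from $(H/h)\,\varepsilon^{-O(1)}e^{O(\Lambda)}$ queries on any state space. Conversely, in the worst case every algorithm needs $\exp(\Omega(\min\{\Lambda,1/\varepsilon,H\}))$ queries.

The obstruction appears as soon as the model is allowed to skip steps. To estimate the law of the unnormalized return within a constant, a one-step model needs polynomially many queries in $H$. An exact γ-model of horizon two needs $2^{\Omega(H)}$.

The main difficulty is adaptivity. In lower bounds for mixture models, each latent variable is observed only a few times. A Markov state can be queried as often as the algorithm likes. We construct a chain that withstands this, and analyze it with a contraction lemma for algorithms that read the leaves of a tree adaptively.

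## 2. Background

Throughout, $c,C,c_0,c_1$ denote positive absolute constants, $W_1$ is the 1-Wasserstein distance, and TV is total variation distance.

Fix a policy on a Polish state space $\mathcal X$, with state transition kernel $P$ and trajectory $(X_t)_{t\ge0}$ started at $x_0$. The reward $r:\mathcal X\to[0,1]$ is deterministic and measurable, and the discount is $\gamma=1-1/H$.

### 2.1 Successor Measure and γ-Models

A **γ-model of horizon $h\ge1$** takes a state $x$ and returns an independent sample from $\Gamma_h(\cdot\mid x)$, where

$$\Gamma_h=\sum_{t\ge1}\frac1h\Big(1-\frac1h\Big)^{t-1}P^t. \tag{1}$$

The elapsed time $t$ is not reported. The one-step model is $\Gamma_1=P$. The normalized SM is $(1-\gamma)I+\gamma\Gamma_H$, so one call to $\Gamma_H$ simulates a sample from it.

A **rollout** from $x=Y_0$ is an infinite sequence with $Y_i\sim\Gamma_h(\cdot\mid Y_{i-1})$. Equivalently, one runs the chain, marks each time $t\ge1$ independently with probability $1/h$, and lists the states at the marked times. For $h'\ge h$, keeping each entry with probability $h/h'$ gives a rollout of $\Gamma_{h'}$. This is the composition principle of Janner et al. (2020). It gives the normalized mean return within $\varepsilon$ from $O(\varepsilon^{-2}H/h)$ queries.

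### 2.2 Distributional Policy Evaluation

The random occupancy measure is $M=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{X_t}$. Its law is the **distributional SM** at $x_0$, and we call a draw of $M$ an **atom**. The normalized return is $G=\int r\,dM\in[0,1]$, with law $\eta$.

An exact sampler of the distributional SM makes $\eta$ easy to estimate. Draw $m$ atoms and average $r$ over $s$ state samples from each. The empirical law of these averages has expected $W_1$ error at most $\frac1{2\sqrt m}+\frac1{2\sqrt s}$, so $O(\varepsilon^{-4})$ state samples suffice.

If $y$ is an $\alpha$-quantile of $G$, then $\mathrm{CVaR}_\alpha(G)=y-\alpha^{-1}\mathbb E(y-G)_+$ (Rockafellar and Uryasev, 2002). We will use the stop-loss distance between laws on $[0,1]$,

$$\mathrm{SL}(\mu,\nu)=\max_{y\in[0,1]}\Big|\int(y-z)_+\,(\mu-\nu)(dz)\Big|\le W_1(\mu,\nu).$$

Allowing all real $y$ does not change the maximum. A tent function is a second difference of the functions $(y-z)_+$, so

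$$\Big|\int(\omega-|z-z_0|)_+\,(\mu-\nu)(dz)\Big|\le4\,\mathrm{SL}(\mu,\nu). \tag{2}$$

## 3. The Cost of Zero-Shot Distributional Evaluation

All proofs are in Appendix B.

### 3.1 Return Distributions

**Definition 3.1 (Query complexity).** An algorithm knows $\mathcal X,r,x_0,h,H$, but not $P$. It may query $\Gamma_h$ adaptively at any states, and has unlimited computation. Let $N(\varepsilon,h,H)$ be the smallest query budget that suffices, on every instance, to output $\hat\eta$ with $W_1(\hat\eta,\eta)\le\varepsilon$ with probability at least $2/3$.

An algorithm is **non-branching** if each query is either $x_0$ or the answer to the preceding query. The corresponding budget is $N_{\rm nb}(\varepsilon,h,H)$.

**Theorem 3.2.** *Let $2\le h\le H$, $0<\varepsilon<1/4$ and $\Lambda=h/(\varepsilon^2H)$.*

1. $N\ge c\exp\big(c\min\{\Lambda,\,1/\varepsilon,\,H\}\big)$.
2. $N\le N_{\rm nb}\le(H/h)\,\varepsilon^{-C}e^{C\Lambda}$.
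3. *If $H\ge\varepsilon^{-2}$, then $N_{\rm nb}\ge c\,e^{c\Lambda}$.*

*The lower bounds hold on finite state spaces, with $r$ the indicator of one absorbing state. They hold even if an entire rollout is charged as one query.*

By the last sentence, part 1 also applies to an algorithm that has exact γ-models for all horizons $h'\ge h$ at once.

**Corollary 3.3.** *Let $2\le h\le H$ and $1/H\le\varepsilon<1/4$.*

- **(Separation.)** *If $h=H$, then $N\ge ce^{c/\varepsilon}$. If also $H\ge\varepsilon^{-2}$, then $N_{\rm nb}=e^{\Theta(1/\varepsilon^2)}$ as $\varepsilon\to0$.*
- **(Threshold.)** *Over any family of parameters, $N\le(H/h)\varepsilon^{-O(1)}$ if and only if $h=O(\varepsilon^2H\log(1/\varepsilon))$.*
- **(Exponent.)** *If $C\varepsilon^2H\log(1/\varepsilon)\le h\le\varepsilon H$, then $\log N=\Theta(\Lambda)$.*
- **(Unnormalized returns.)** *If $\varepsilon=1/H$, then $N\ge ce^{cH}$ for every such $h$.*

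### 3.2 Risk-Sensitive Policy Selection

Wiltzer et al. (2024) use δ-models to rank two policies by $\mathrm{CVaR}_{0.4}$. Even this single bit is expensive to obtain from γ-models.

**Theorem 3.4.** *Let $2\le h\le H$, $0<\varepsilon<1/4$ and $0<\alpha\le1/2$. Suppose an algorithm is given exact horizon-$h$ γ-models of two policies whose $\mathrm{CVaR}_\alpha$ values differ by at least $\varepsilon$, and identifies the better policy with probability at least $2/3$. In the worst case it makes at least*

$$c\exp\big(c\min\{\sqrt\Lambda,\ \varepsilon^{-2/3},\ H\}\big)$$

*queries. If it is non-branching and $H\ge\varepsilon^{-2}$, it makes at least $ce^{c\Lambda}$.*

### 3.3 State Samples per Atom

The advantage of the distributional SM comes from drawing many states from the same atom. Let an **$s$-sample model** take any start state, draw a fresh atom there, and return $s$ independent states from that atom. For $s=1$ this is the SM.

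**Corollary 3.5.** *Let $1\le s\le H/2$ and $0<\varepsilon<1/4$. Estimating $\eta$ as in Definition 3.1 requires at least*

$$c\exp\big(c\min\{1/(s\varepsilon^2),\,1/\varepsilon,\,H\}\big)$$

*adaptive calls to an $s$-sample model. If $s\ge10/\varepsilon$, then $\varepsilon^{-C}e^{C/(s\varepsilon^2)}$ calls suffice.*

## 4. Hiding a Return Distribution

### 4.1 The Clock Chain

The hard chain carries a hidden clock through a random delay, then starts paying reward when the clock next shows zero. The initial clock value decides which of two interleaved sets supports the return. A γ-model reveals progress through the delay, but not the elapsed time.

Fix an integer $1\le J\le H/2$, and set

$$\ell=\min\Big\{\frac1J,\sqrt{\frac h{HJ}}\Big\}.$$

Then $\ell H\ge2$. Let $L$ be the largest even integer not exceeding $\ell H$, and put

$$w=\min\{L,h\},\qquad m=\lceil6L^2/w^2\rceil,\qquad n=mJ.$$

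A **name** is a pair $(i,u)$, with stage $0\le i<n$ and label $u\in\{1,\dots,U\}$. Each name has a hidden **pad** $\xi(i,u)\in\mathbb Z_L$. There are three kinds of state.

- A *delay state* $(i,u,a)$, with $a\in\mathbb Z_L$, has clock $a-\xi(i,u)$.
- A *final state* $(n,\varphi)$ displays its clock $\varphi\in\mathbb Z_L$.
- The *goal* is absorbing and has reward 1. All other rewards are 0.

Every step increases the clock by one. From a delay state, the stage increases by one with probability $1/w$ and otherwise stays the same. If the new stage is below $n$, a fresh uniform label is drawn, and $a$ is set to encode the new clock. From a final state, the chain enters the goal if the new clock is zero, and otherwise moves to the next final state.

The start state is $x_0=(0,1,0)$. For a secret $b\in\{0,1\}$, set $\xi(0,1)=-bL/2$, so that the initial clock is $bL/2$. All other pads are independent and uniform. The return law $\eta_b$ depends only on $b$.

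**Proposition 4.1.** *For the clock chain:*

*(a) $W_1(\eta_0,\eta_1)\ge c_0\ell$ and $\mathrm{SL}(\eta_0,\eta_1)\ge c_0\ell/\sqrt J$.*

*(b) For every $N$ there is a $U$, polynomial in $N$ and $H$, with the following property. For any algorithm that uses $N$ rollouts from adaptively chosen states, the output laws under $b=0$ and $b=1$, averaged over the pads, are within $N(2/3)^J+1/12$ in TV.*

### 4.2 Adaptive Reads on a Tree

The queries form a tree whose clocks are visible only at the leaves. Each block of $m$ stages substantially randomizes the clock along a single path. However, the algorithm can branch inside a block to average out the noise, and different branches are correlated. The next lemma handles both effects.

**Lemma 4.2 (Adaptive contraction).** *Consider a countable rooted tree with all leaves at depth $J$. Give the root a fixed value in $\mathbb Z_L$, and give every other vertex the value $\varphi(v)=\varphi(\mathrm{parent}(v))+\Delta_v$. Assume that:*

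- *the joint law of the increments does not depend on the root value;*
- *families of increments with different parents are mutually independent;*
- *$\Pr(\Delta_v=a)\ge1/(2L)$ for all $v$ and $a$.*

*Siblings may be arbitrarily dependent. If an algorithm adaptively reads at most $N$ leaf values, then its output laws under any two root values are within $N(2/3)^J$ in TV.*

The proof converts an algorithm that reads one level into an equivalent algorithm that reads the level above, with at most two thirds as many reads in expectation.

### 4.3 Non-Branching Algorithms

Without branching, a hidden countdown gives the full exponent $\Lambda$ at every model horizon.

**Proposition 4.3.** *Let $2\le h\le H$, $H\ge\varepsilon^{-2}$ and $A=\Lambda/6000^2\ge1$. For every $N$ there are two random chains on a common finite state space, rewarded only at one absorbing state, with these properties. Their return laws $\eta_0,\eta_1$ are non-random and satisfy $\mathrm{SL}(\eta_0,\eta_1)\ge5\varepsilon$. The laws of $N$ rollouts from $x_0$ are within $Ne^{-A}+1/12$ in TV.*

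## 5. Recovering a Return Distribution

The algorithm, given in Appendix A, estimates $O(1/\varepsilon)$ polynomial moments of $G$ by simulating several state samples from one atom.

### 5.1 Sampling from One Atom

Let $\tau_1,\dots,\tau_s$ be independent of each other and of the trajectory, with $\Pr(\tau_i=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Given the trajectory, the states $X_{\tau_i}$ are independent samples from $M$.

The **pattern** of these times is $(k_0,\dots,k_d)$. Here $k_0$ counts the times equal to zero, and $k_1,\dots,k_d$ are the multiplicities of the distinct positive times, in increasing order of time. Let $Y_0=x_0$, and let $Y_1,\dots,Y_d$ be the states at those positive times.

**Lemma 5.1.** *Given the pattern, $(Y_i)$ is a Markov chain with $Y_i\sim\Gamma_{h_i}(\cdot\mid Y_{i-1})$, where*

$$h_i=\frac1{1-\gamma^{k_i+\dots+k_d}}\in\big[\max\{1,H/s\},\,H\big].$$

*In particular, if $h\le H/s$, one rollout of $\Gamma_h$ simulates one call to the $s$-sample model.*

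Toss a coin of bias $r(X_{\tau_i})$ for each $i$, and let $B$ count the heads. Given the trajectory, $B\sim\mathrm{Bin}(s,G)$. Let $Q_j$ be the Legendre polynomials on $[0,1]$, normalized so that $|Q_j|\le1$ and $\int_0^1Q_j^2=1/(2j+1)$. The following is a variant of Lemma 4.4 of Vinayak et al. (2019).

**Lemma 5.2.** *For $1\le j\le s/2$ there is $\phi_j:\{0,\dots,s\}\to\mathbb R$ with $|\phi_j|\le e^{4j^2/s}$ and $\mathbb E\,\phi_j(\mathrm{Bin}(s,z))=Q_j(z)$ for all $z\in[0,1]$.*

### 5.2 Shortening the Horizon

If $h>H/s$, Lemma 5.1 may call for horizons shorter than $h$. Composition cannot supply them, but signed combinations of rollouts can. We extrapolate all $d$ steps together, using one complex variable.

**Lemma 5.3.** *Let $2\le h\le H$, $\lambda\ge1$, $0<\delta<1$ and $h_1,\dots,h_d\in[\max\{1,h/\lambda\},H]$. Let $Y_i\sim\Gamma_{h_i}(\cdot\mid Y_{i-1})$ with $Y_0=x_0$, and let $\psi$ be measurable with $|\psi|\le1$. Put*

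$$n_0=\big\lceil8\lambda\big(2d+\log(4\lambda/\delta)\big)\big\rceil.$$

*Then $\mathbb E\psi(Y_1,\dots,Y_d)$ has an estimator with bias at most $\delta$ and magnitude at most $3^d4^{n_0}$. It uses an initial segment of one rollout of $\Gamma_h$, of expected length at most $n_0+dH/h$.*

## 6. Related Work

The successor representation is due to Dayan (1993), and Blier et al. (2021) developed its measure-valued form. Janner et al. (2020), Thakoor et al. (2022) and Farebrother et al. (2026) use generative models of it for evaluation and planning. The closest work is Wiltzer et al. (2024), which proves that the SM determines the distributional SM but does not bound the cost of the conversion.

With a one-step simulator on a finite state space, estimating return distributions is essentially no harder than estimating means (Rowland et al., 2024; Bringas Miranda et al., 2026). The latter paper also reconstructs returns from orthogonal polynomial moments. Theorem 3.2 shows that this parity fails for γ-models on large state spaces.

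The exponent $1/(s\varepsilon^2)$ is known for learning a population of coins from $s$ tosses each (Tian et al., 2017; Vinayak et al., 2019). Our final reconstruction step follows that literature, and Proposition 4.3 is close to the Poisson mixture bounds of Miao et al. (2024). Those lower bounds do not cover branching: if a coin's bias is stored in a Markov state, repeated queries at that state reveal it.

Signed extrapolation goes back to Good and Toulmin (1956). The combination of duality and complex analysis follows Moitra and Saks (2013) and Polyanskiy and Wu (2019). Tang et al. (2021) expand value functions in the discount factor.

Lemma 4.2 draws on the erasure arguments used for broadcasting on trees (Evans et al., 2000), and allows adaptive reads and dependent siblings. Azarmehr et al. (2026) study the identification of the initial state of a partially observed chain that can be rewound. The game to which we reduce the clock chain is of this kind.

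## 7. Conclusion

The SM and the distributional SM contain the same information, but as samplers they are exponentially far apart. For $h\ge2$ and $\varepsilon\ge1/H$, a γ-model can replace a δ-model efficiently, in the worst case, exactly when its horizon is $O(\varepsilon^2H\log(1/\varepsilon))$.

Two exponents remain open. For branching algorithms with $h>\varepsilon H$, we locate $\log N$ only between the orders $1/\varepsilon$ and $\Lambda$. The branching lower bound for CVaR is not known to be tight. Our lower bounds concern sampling access to large state spaces, and do not cover small tabular problems or models that evaluate densities.

## References

- Azarmehr, A., Behnezhad, S., Ghafari, A., and Sudan, M. Markov chains with rewinding. arXiv:2602.16028, 2026.
- Blier, L., Tallec, C., and Ollivier, Y. Learning successor states and goal-dependent values: A mathematical viewpoint. arXiv:2101.07123, 2021.
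- Bringas Miranda, J., Garivier, A., and Cappé, O. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.
- Cheney, E. W. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
- Dayan, P. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 1993.
- Derriennic, M. M. Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 1981.
- Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- Farebrother, J., Pirotta, M., Tirinzoni, A., Bellemare, M. G., Lazaric, A., and Touati, A. Compositional planning with jumpy world models. arXiv:2602.19634, 2026.
- Good, I. J. and Toulmin, G. H. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
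- Janner, M., Mordatch, I., and Levine, S. γ-models: Generative temporal difference learning for infinite-horizon prediction. *NeurIPS*, 2020.
- Miao, Z., Kong, W., Vinayak, R. K., Sun, W., and Han, F. Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. *JASA*, 2024.
- Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.
- Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
- Rockafellar, R. T. and Uryasev, S. Conditional value-at-risk for general loss distributions. *J. Banking & Finance*, 2002.
- Rowland, M., Wenliang, L. K., Munos, R., Lyle, C., Tang, Y., and Dabney, W. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.
- Tang, Y., Rowland, M., Munos, R., and Valko, M. Taylor expansion of discount factors. *ICML*, 2021.
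- Thakoor, S., Rowland, M., Borsa, D., Dabney, W., Munos, R., and Barreto, A. Generalised policy improvement with geometric policy composition. *ICML*, 2022.
- Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
- Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Wiltzer, H., Farebrother, J., Gretton, A., Tang, Y., Barreto, A., Dabney, W., Bellemare, M. G., and Rowland, M. A distributional analogue to the successor representation. *ICML*, 2024.

## Appendix A. Algorithm

Set $K=\lceil4/\varepsilon\rceil$, $\delta=1/(4K^3)$ and

$$s=\max\big\{2K,\ \min\{K^2,\lfloor H/h\rfloor\}\big\}.$$

For each $j=1,\dots,K$, let $\hat q_j$ be the average of independent repetitions of the following steps. The number of repetitions is given in B.7.

1. Draw $\tau_1,\dots,\tau_s$, retain only their pattern, and compute $h_1,\dots,h_d$.
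2. Let $\psi(y_1,\dots,y_d)$ be the expectation of $\phi_j(B)$ when $B$ counts heads among $k_i$ coins of bias $r(y_i)$, for $0\le i\le d$, with $y_0=x_0$.
3. If $h\le H/s$, sample $Y_1,\dots,Y_d$ by composing calls to $\Gamma_h$, and record $\psi(Y_1,\dots,Y_d)$. Otherwise, record the estimator from Lemma 5.3, applied to a rescaled $\psi$ so that the final bias is at most $\delta/2$.

Output a probability measure $\hat\eta$ on $[0,1]$ that minimizes $\max_{1\le j\le K}|\int Q_j\,d\hat\eta-\hat q_j|$.

## Appendix B. Proofs

### B.1 Proof of Lemma 4.2

Let $\mathcal A$ read values at depth $j\ge1$, without repeating a read. We construct an algorithm $\mathcal A'$ that reads values at depth $j-1$. It runs $\mathcal A$ and answers a request for a child $v'$ of $v$ as follows.

*If $v'$ is the first child of $v$ requested,* toss a fresh fair coin. On heads, answer with a uniform element of $\mathbb Z_L$ and read nothing. On tails, read $\varphi(v)$ and add an increment drawn from $2\,\mathrm{Law}(\Delta_{v'})-\mathrm{Unif}(\mathbb Z_L)$. This is a probability distribution by hypothesis.

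*If another child of $v$ was requested earlier,* read $\varphi(v)$ unless it is already known. Subtract it from the earlier answers for children of $v$ to obtain their increments. Draw $\Delta_{v'}$ from its conditional law given those increments, and answer $\varphi(v)+\Delta_{v'}$.

Condition on all values at depth $j-1$ and on all previous answers. In both cases the new answer has its true conditional law, because different sibling families are independent. Hence $\mathcal A'$ and $\mathcal A$ have the same output law under every root value. The simulated requests also have the same law as the true ones.

Fix a root value and a vertex $v$ at depth $j-1$. Let $f$ be the probability that some child of $v$ is requested. Let $g$ be the probability that the coin for $v$ shows heads and a second child is requested. The coin is fresh when tossed, so $g\le f/2$.

The expected number of children of $v$ requested is at least $f+g$. The probability that $v$ is read is

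$$f/2+g\le\tfrac23(f+g).$$

Summing over $v$ shows that $\mathcal A'$ makes at most $2/3$ as many reads as $\mathcal A$ in expectation.

After $J$ applications, we have an equivalent algorithm that reads the root with probability at most $N(2/3)^J$, and reads nothing else. Run it under two root values with the same internal randomness. The outputs agree unless it reads the root. ∎

### B.2 Proof of Proposition 4.1

**Part (a).** The definitions give $\ell H/2\le L\le H$, $m\le7L^2/w^2$, and

$$JL^2/w=\max\{JL,\,JL^2/h\}\le H.$$

The time $D$ needed to reach stage $n$ is a sum of $n$ independent geometric variables of mean $w$. Therefore

$$\mathbb ED=nw\le7H,\qquad\operatorname{Var}D\le nw^2\le7JL^2. \tag{3}$$

The goal is entered at a time $T$ with $D<T\le D+L$ and $T\equiv bL/2\pmod L$. The return is $G=\gamma^T$.

Let $t\le15H$ be a multiple of $L$. Since $\gamma^H\ge1/4$, the distance from $\gamma^t$ to the support of $\eta_1$ is at least

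$$\gamma^t(1-\gamma^{L/2})\ge4^{-15}\big(1-e^{-L/(2H)}\big)\ge4^{-16}L/H=:\omega.$$

By Markov's inequality, $\Pr(T\le15H)\ge1/2$. Thus $W_1(\eta_0,\eta_1)\ge\omega/2$.

By Chebyshev's inequality, $T$ lies with probability at least $3/4$ in a fixed interval of length $(4\sqrt{7J}+1)L$. This interval contains at most $13\sqrt J$ multiples of $L$. So under $b=0$, some multiple $t\le15H$ of $L$ has $\Pr(T=t)\ge1/(52\sqrt J)$. Applying (2) with $z_0=\gamma^t$ gives $\mathrm{SL}(\eta_0,\eta_1)\ge\omega/(208\sqrt J)$. Since $\omega\ge4^{-16}\ell/2$, part (a) follows.

**Part (b).** We build a tree, check that Lemma 4.2 applies to it, and then simulate the algorithm's queries by reading its leaves.

*Step 1: The event tree.* Before stage $n$, each step of a rollout advances the stage with probability $1/w$ and is independently marked with probability $1/h$. Call a step an *event* if at least one of these occurs. Its *type* records which occurred. An event has probability

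$$q=1-(1-1/w)(1-1/h)\le\min\{3/4,\,2/w\}.$$

The waiting times between events are independent Geometric$(q)$ variables, and are independent of the types.

Start with a root at stage 0. Attach countably many independent paths of events to it, each ending when stage $n$ is reached. Repeat this at every marked vertex of stage below $n$, recursively. Condition on all the types, which fixes the tree and the stage of each vertex.

The edges still carry independent Geometric$(q)$ weights. Let $\varphi(v)$ be $bL/2$ plus the total weight from the root to $v$, modulo $L$.

*Step 2: Checkpoints.* A checkpoint of depth $j\ge1$ is a vertex at which the stage advances to $jm$. The root is the checkpoint of depth 0. The checkpoints form a tree of depth $J$ whose leaves are the vertices of stage $n$.

Assign each edge to the last checkpoint at or above its upper endpoint. The increments from a checkpoint to its children involve only edges assigned to it. Different sibling families are therefore independent.

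Each increment is a sum of at least $m$ independent weights. For $1\le|k|\le L/2$, the $k$th Fourier coefficient of one weight on $\mathbb Z_L$ has squared modulus

$$\frac{q^2}{q^2+4(1-q)\sin^2(\pi k/L)}\le\frac1{1+k^2w^2/L^2}.$$

This uses $4(1-q)\ge1$, $q\le2/w$ and $|\sin(\pi k/L)|\ge2|k|/L$.

Since $L/w\ge1$, Bernoulli's inequality gives $(1+k^2w^2/L^2)^{L^2/w^2}\ge1+k^2$. The $k$th coefficient of an increment therefore has modulus at most $(1+k^2)^{-3}$. By Fourier inversion,

$$\Pr(\Delta_v=a)\ge\frac1L\Big(1-2\sum_{k\ge1}(1+k^2)^{-3}\Big)\ge\frac1{2L}.$$

So Lemma 4.2 applies to the checkpoint tree.

*Step 3: Simulation.* A simulator knows the event tree and its types, and may read leaf clocks. It keeps a table of the names that have appeared. Each name either has a pad known to the simulator, or is linked to a vertex $v$ and a known $a_v\in\mathbb Z_L$. In the second case its pad is defined to be $a_v-\varphi(v)$. Initially $(0,1)$ is linked to the root, with $a_{\rm root}=0$.

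Suppose the algorithm requests a rollout from $(i,u,a)$, where $(i,u)$ is linked to $v$. This state has clock $\varphi(v)+e$, where $e=a-a_v$ is known. The simulator takes the next unused path attached at $v$ and does the following.

- For each marked vertex $v'$ on the path with stage $i'<n$, it draws $u'$ and $a_{v'}$ uniformly, links $(i',u')$ to $v'$, and reports $(i',u',a_{v'}+e)$. This state has clock $\varphi(v')+e$, as required.
- It reads the leaf at the end of the path and adds $e$. This gives the first final state, from which it generates the rest of the rollout itself.

If the algorithm queries a new name, the simulator draws its pad uniformly. Rollouts from states with known clocks, or from the goal, need no reads. The simulator generates them directly, drawing pads as needed. It aborts if a newly drawn name is already in the table.

In the true chain, stage and clock evolve independently of the labels. The answer to a query depends on the pads only through the queried name and the reported names. So we may reveal each pad when its name first appears, at which point it is uniform and independent of the earlier history and of the new clock. The simulated pads $a_{v'}-\varphi(v')$ have the same property. The true and simulated interactions can therefore be coupled to agree until an abort.

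By (3), the expected size of the table is at most $1+N+7HN$. It exceeds $B_0=48(1+N+7HN)$ with probability at most $1/48$. A repeated draw among the first $B_0$ names has probability at most $B_0^2/U$. Taking $U=\lceil48B_0^2\rceil$ makes the abort probability at most $1/24$ under each $b$.

The simulator reads at most $N$ leaves. Apply Lemma 4.2, average over the types, and add the two abort probabilities. ∎

### B.3 Proof of Proposition 4.3

Put $\kappa=H/h$ and $\omega=50\varepsilon$. Then $\omega\sqrt{A\kappa}=1/120$, and so $\omega\le1/120$. For $\tau\ge0$ and a bounded real sequence $\phi$, define

$$\chi(\tau)=\big(1-|e^{-\tau}-\tfrac12|/\omega\big)_+,\qquad f_\phi(\tau)=\mathbb E\,\phi(\mathrm{Poi}(\kappa\tau)).$$

Let $\mathcal F=\{a+f_\phi:a\in\mathbb R,\ \|\phi\|_\infty\le e^A/4\}$.

*Step 1: No member of $\mathcal F$ is within $1/4$ of $\chi$ on all of $[0,\infty)$.* Suppose $f=a+f_\phi$ is. Then $|a|\le e^A/4+5/4$, so $\|a+\phi\|_\infty\le e^A$. The Poisson series extends $f$ to an entire function with $|f(\tau)|\le e^{A+\kappa(|\tau|-\operatorname{Re}\tau)}$.

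The function $g(u)=f(u^2)/2$ is bounded by 1 on $\mathbb R$, and by $e^{A+2\kappa(\operatorname{Im}u)^2}$ everywhere. The three-lines theorem gives

$$|g(u)|\le e^{3\sqrt{A\kappa}\,|\operatorname{Im}u|}\qquad\text{for }|\operatorname{Im}u|\le\sqrt{A/\kappa}.$$

Cauchy's estimate with radius $1/(3\sqrt{A\kappa})$ now gives $|g'|\le9\sqrt{A\kappa}$ on $\mathbb R$.

Consider the two positive values of $u$ at which $e^{-u^2}$ equals $1/2$ and $1/2-\omega$. They are within $3\omega$ of each other, so $g$ changes by at most $27/120<1/4$ between them. But $\chi(u^2)$ changes by 1, which forces $g$ to change by at least $1/4$. This is a contradiction.

*Step 2: Two priors.* For each $\tau$, the pairs $(a,\phi)$ with $\|\phi\|_\infty\le e^A/4$ and $|a+f_\phi(\tau)-\chi(\tau)|\le1/4$ form a compact set in the product topology. By Step 1 these sets have empty intersection. Hence there is a finite set $E\subset[0,\infty)$ on which no member of $\mathcal F$ is within $1/4$ of $\chi$.

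In $\mathbb R^E$, separate the convex set $\mathcal F$ from the sup-norm ball of radius $1/4$ around $\chi$. This gives a signed measure $\sigma$ on $E$ with $\|\sigma\|_1=1$ and

$$0\le\sup_{f\in\mathcal F}\sigma(f)\le\sigma(\chi)-1/4.$$

All constants belong to $\mathcal F$, so $\sigma$ has total mass zero. Thus $1/4\le\sigma(\chi)\le1/2$, and maximizing over $\phi$ gives

$$\Big\|\int\mathrm{Poi}(\kappa\tau)\,\sigma(d\tau)\Big\|_1\le e^{-A}.$$

The probability measures $\pi_0=2\sigma_+$ and $\pi_1=2\sigma_-$ therefore satisfy $\pi_0(\chi)-\pi_1(\chi)\ge1/2$. Their mixtures of $\mathrm{Poi}(\kappa\tau)$ are within $e^{-A}$ in TV.

*Step 3: The countdown.* From $x_0$, chain $b$ draws $\tau\sim\pi_b$ and moves to a counter value $k\sim\mathrm{Poi}(H\tau)$. The counter then decreases by one at each step, and zero is the absorbing goal. Hence $G=\gamma^{k+1}$.

Given $\tau$, we have $\mathbb E\gamma^k=e^{-\tau}$ and $\operatorname{Var}\gamma^k=e^{-2\tau}(e^{\tau/H}-1)\le1/H$. So $\mathbb E|G-e^{-\tau}|\le2/\sqrt H\le2\varepsilon$. The two expectations of $(\omega-|G-\frac12|)_+$ therefore differ by at least $\omega/2-4\varepsilon=21\varepsilon$.

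By Poisson thinning, the number of non-goal states in a rollout has law $\mathrm{Poi}(\kappa\tau)$ given $\tau$. The counts from $N$ rollouts thus have laws within $Ne^{-A}$ in TV.

Replace $k$ by $\min\{k,k_*\}$. For large $k_*$, the tent gap remains at least $20\varepsilon$, and the TV bound grows by at most $1/24$. By (2), $\mathrm{SL}(\eta_0,\eta_1)\ge5\varepsilon$.

Finally, display a positive counter $k$ as $(u,\,k+\xi(u)\bmod k_*)$. Here $u\in\{1,\dots,U\}$ is a fresh uniform label at each step, and the pads $\xi(u)$ are independent and uniform. Unless a reported label repeats, the reported non-goal states are independent and uniform, so the rollouts reveal only the counts. For large $U$, repeats add at most $1/24$ to the TV bound. ∎

### B.4 Proof of the Lower Bounds in Theorems 3.2 and 3.4

At least one query is always necessary. The start state may lead directly to an absorbing state of reward 0 or 1, and the resulting returns differ by $\gamma>2\varepsilon$. After decreasing $c$, this covers all cases in which the claimed exponent is bounded by a constant.

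An algorithm that identifies $b$ with probability $2/3$ has output laws at TV distance at least $1/3$. So it needs at least $\frac14(3/2)^J$ rollouts in Proposition 4.1, and at least $\frac14e^A$ rollouts from $x_0$ in Proposition 4.3. A rollout simulates a query, and $N$ rollouts from $x_0$ simulate $N$ non-branching queries.

**Theorem 3.2, part 1.** Take $J=\lfloor c_1\min\{\Lambda,1/\varepsilon,H\}\rfloor$ with $c_1\le1/2$. We may assume $J\ge1$. Since $h/H=\varepsilon^2\Lambda$, we have $\ell\ge\varepsilon/\sqrt{c_1}$. For small $c_1$, Proposition 4.1(a) gives $W_1(\eta_0,\eta_1)>2\varepsilon$. An $\varepsilon$-accurate estimate then identifies $b$.

**Theorem 3.2, part 3.** Apply Proposition 4.3 and $W_1\ge\mathrm{SL}$.

**Theorem 3.4.** For the general bound, take $J=\lfloor c_1\min\{\sqrt\Lambda,\varepsilon^{-2/3},H\}\rfloor$, again assuming $J\ge1$. Then

$$\ell/\sqrt J=\min\{J^{-3/2},\ \varepsilon\sqrt\Lambda/J\}\ge\varepsilon/c_1,$$

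so $\mathrm{SL}(\eta_0,\eta_1)\ge5\varepsilon$ for small $c_1$. For the non-branching bound, Proposition 4.3 gives the same inequality. In either case, let $y$ attain the maximum defining SL.

Add a new start state with reward 0. Under the first policy, it moves to $x_0$ with probability $\alpha$, and otherwise to an absorbing state with reward $y$. The return is $\gamma Z$, where $Z\sim\alpha\eta_b+(1-\alpha)\delta_y$. Since $\alpha\le1/2$, the point $y$ is an $\alpha$-quantile of $Z$. Hence

$$\mathrm{CVaR}_\alpha(\gamma Z)=\gamma\Big(y-\int(y-z)_+\,\eta_b(dz)\Big).$$

These two values differ by at least $5\gamma\varepsilon\ge2\varepsilon$.

Let the second policy move from every state to another absorbing state, whose reward makes the return from the start equal to the midpoint of these values. Its γ-model does not depend on $b$. The two policies differ in CVaR by at least $\varepsilon$, and their ranking identifies $b$.

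A rollout from the new start state needs at most one rollout from $x_0$: choose the branch, and insert the state at time 1 with probability $1/h$. The preceding lower bounds therefore apply. ∎

### B.5 Proofs of Lemmas 5.1 and 5.2

**Lemma 5.1.** Regard $\tau_i$ as the time of an alarm that has probability $1-\gamma$ of ringing at each step until it rings. Suppose $l$ alarms remain. The probability that the next ringing occurs after $t\ge1$ steps and involves $k\ge1$ alarms is

$$\gamma^{l(t-1)}\binom lk(1-\gamma)^k\gamma^{l-k}.$$

This factors into a function of $t$ and a function of $k$. Given the pattern, the gaps are therefore independent and geometric, with the stated means. They are also independent of the trajectory, so the Markov property gives the kernels $\Gamma_{h_i}$.

The range of $h_i$ follows from $1/H\le1-\gamma^l\le\min\{1,l/H\}$. If $h\le H/s$, then every $h_i\ge h$, and each step can be simulated by composition along one rollout. Listing $k_i$ copies of each $Y_i$ in uniformly random order gives the $s$ samples. ∎

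**Lemma 5.2.** We use the Bernstein–Durrmeyer operator (Derriennic, 1981). Let $Z$ be uniform on $[0,1]$ and let $B\mid Z\sim\mathrm{Bin}(s,Z)$. Define

$$\mathcal Df(z)=\mathbb E\big[\mathbb E[f(Z)\mid B]\ \big|\ Z=z\big].$$

This operator is self-adjoint on $L^2[0,1]$. The posterior of $Z$ is a Beta law, so $\mathbb E[Z^j\mid B]=\prod_{i=1}^j\frac{B+i}{s+1+i}$. Thus $\mathcal D$ maps $z^j$ to $\mu_jz^j$ plus terms of lower degree, where

$$\mu_j=\prod_{i=1}^j\frac{s+1-i}{s+1+i}.$$

By self-adjointness, $\mathcal DQ_j$ is orthogonal to all polynomials of degree below $j$. Hence $\mathcal DQ_j=\mu_jQ_j$. Set $\phi_j(B)=\mu_j^{-1}\mathbb E[Q_j(Z)\mid B]$. It has the required mean, and for $j\le s/2$,

$$|\phi_j|\le\mu_j^{-1}\le\prod_{i=1}^j(1+4i/s)\le e^{4j^2/s}.\qquad∎$$

### B.6 Proof of Lemma 5.3

Give complex kernels the norm $\|A\|=\sup_x|A|(\mathcal X\mid x)$. For complex $g$ with $\operatorname{Re}g>1/2$, the series (1) converges to the analytic function $\Gamma_g=P\big(g(I-P)+P\big)^{-1}$, and

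$$\|\Gamma_g\|\le\frac1{|g|-|g-1|}\le\frac{2|g|}{2\operatorname{Re}g-1}. \tag{4}$$

Direct substitution gives $\Gamma_g\big(I-(1-g/h)(I-\Gamma_h)\big)=\Gamma_h$. So for $|1-g/h|<1/2$,

$$\Gamma_g=\Gamma_h\sum_{k\ge0}(1-g/h)^k(I-\Gamma_h)^k. \tag{5}$$

Call step $i$ *short* if $h_i<h$. For a short step, define

$$g_i(\zeta)=h-\zeta(h-h_i),\qquad A_i(\zeta)=\frac{h_i}{g_i(\zeta)}\,\Gamma_{g_i(\zeta)}.$$

For the other steps, set $A_i(\zeta)=\Gamma_{h_i}$. With $y_0=x_0$, let

$$F(\zeta)=\int\psi(y_1,\dots,y_d)\prod_{i=1}^dA_i(\zeta)(dy_i\mid y_{i-1})=\sum_{k\ge0}F_k\zeta^k.$$

The quantity to be estimated is $F(1)$.

*Bias.* Let $R=1+1/(4\lambda)$. For a short step and $|\zeta|\le R$,

$$\operatorname{Re}g_i(\zeta)\ge h_i-h/(4\lambda)\ge3h_i/4.$$

Since $h_i\ge1$, this gives $2\operatorname{Re}g_i-1\ge h_i/2$. By (4), $\|A_i(\zeta)\|\le4$. Thus $F$ is analytic on a neighborhood of this disc, and is bounded by $4^d$ on the disc. Cauchy's estimate and $\log R\ge1/(8\lambda)$ give

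$$\Big|F(1)-\sum_{k\le n_0}F_k\Big|\le4^d\cdot4\lambda R^{-n_0}\le\delta.$$

*Magnitude.* For a short step put $\rho=1-h_i/h\in(0,1)$. By (5), near $\zeta=0$,

$$A_i(\zeta)=\frac{1-\rho}{1-\rho\zeta}\,\Gamma_h\sum_{k\ge0}(\rho\zeta)^k(I-\Gamma_h)^k.$$

The coefficient of $\zeta^k$ is a known polynomial in $\Gamma_h$ of degree at most $k+1$. The sum of the absolute values of its coefficients is at most the coefficient of $\zeta^k$ in $1/((1-\zeta)(1-2\zeta))$. At $\zeta=1/4$, this function equals $8/3$.

It follows that $\sum_{k\le n_0}F_k$ is a known linear combination of expectations of $\psi$, with total absolute weight $W\le(8/3)^d4^{n_0}$. In each expectation, every short step is replaced by a power of $\Gamma_h$. These powers sum to at most $n_0$ plus the number of short steps. Every other step is simulated by composition, at expected cost at most $H/h$.

Choose a term with probability proportional to its absolute weight, and simulate it. Output the resulting value of $\psi$, multiplied by $W$ and by the sign of the term. This estimator has all the stated properties. ∎

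### B.7 Proof of Theorem 3.2, Part 2

By Lemmas 5.1 and 5.2, each value recorded in Appendix A has expectation within $\delta/2$ of $\int Q_j\,d\eta$. We bound its magnitude and cost in two cases.

*Case $H/h\ge2K$.* Here $s=\min\{K^2,\lfloor H/h\rfloor\}$, so the simulation is exact. Its expected cost is at most $K^2H/h$. Since $K^2/s\le1+2K^2h/H$, its magnitude is at most $e^{4K^2/s}\le e^{C(1+\Lambda)}$.

*Case $H/h<2K$.* Here $s=2K$ and $|\psi|\le e^{2K}$. Apply Lemma 5.3 to $e^{-2K}\psi$, with $\lambda=2Kh/H\in(1,2K]$ and bias $\delta e^{-2K}/2$. Since $d\le2K$, we get $n_0\le C\lambda K$. Also $K\le\lambda K=2K^2h/H\le C\Lambda$. So the magnitude is at most $e^{C\Lambda}$, and the expected cost is at most $CK^2H/h$.

In both cases, Chebyshev's inequality shows that $CK\delta^{-2}e^{C(1+\Lambda)}$ repetitions for each $j$ give

$$\max_{1\le j\le K}\Big|\hat q_j-\int Q_j\,d\eta\Big|\le\delta$$

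with probability at least $9/10$. On this event, $|\int Q_j\,d(\hat\eta-\eta)|\le2\delta$ for $1\le j\le K$, because $\eta$ is a candidate in the final minimization.

Jackson's theorem (Cheney, 1966, Chapter 4) implies that every 1-Lipschitz $f$ on $[0,1]$ is uniformly within $1/K$ of a polynomial of degree at most $K$. If $f(0)=0$, that polynomial is bounded by 2. Its Legendre coefficients are then at most $2\sqrt{2K+1}\le4K$ in absolute value. By Kantorovich duality,

$$W_1(\hat\eta,\eta)\le2/K+8K^2\delta=4/K\le\varepsilon.$$

The expected number of queries is at most $(H/h)\varepsilon^{-C}e^{C\Lambda}$. Stopping at ten times this number gives a worst-case budget and adds at most $1/10$ to the failure probability. The algorithm is non-branching. ∎

### B.8 Proofs of the Corollaries

**Corollary 3.3.** Since $1/\varepsilon\le H$, the minimum in part 1 of Theorem 3.2 equals $\min\{\Lambda,1/\varepsilon\}$. The first and last statements follow by substitution.

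If $\Lambda\ge1$, then $H/h\le\varepsilon^{-2}$, so part 2 gives $\log N\le C(\Lambda+\log(1/\varepsilon))$. The condition $h\le\varepsilon H$ is equivalent to $\Lambda\le1/\varepsilon$. Together with part 1, this proves the statement about the exponent.

For the threshold, part 2 gives sufficiency. Conversely, suppose $N\le(H/h)\varepsilon^{-O(1)}$ and $\Lambda\ge1$. Then $N\le\varepsilon^{-O(1)}$, so part 1 gives $\min\{\Lambda,1/\varepsilon\}=O(\log(1/\varepsilon))$. For small $\varepsilon$ this forces $\Lambda=O(\log(1/\varepsilon))$. For $\varepsilon$ bounded away from zero, $\Lambda\le\varepsilon^{-2}$ is bounded. ∎

**Corollary 3.5.** Take $h=H/s\in[2,H]$. By Lemma 5.1, one rollout simulates one call to the $s$-sample model. Part 1 of Theorem 3.2, with each rollout charged as one query, gives the lower bound.

If $s\ge10/\varepsilon$, then $s\ge2K$. By Lemma 5.2, each call at $x_0$ gives unbiased estimates of the first $K$ Legendre moments, of magnitude at most $e^{4K^2/s}$. Averaging and reconstructing as in B.7 gives the upper bound. ∎
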